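# Learning of Finite Unions of Tree Patterns with Repeated Internal Structured Variables from Few Superset Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Term trees are ordered tree patterns whose variables may be internal and may be repeated. Matsumoto et al. (2009) proved that, over an infinite alphabet, a union of $m$ term trees of size at most $n$ is exactly learnable in polynomial time from $O(m^3n^3)$ superset queries and $O(m)$ restricted equivalence queries. In this paper, we reduce the number of superset queries to $O(m^2+m\sqrt n\log^2 n)$ with a deterministic algorithm, and to $O(m^2+m\log^2 n)$ in expectation with a randomized algorithm that never errs. Both algorithms run in polynomial time. They ask at most $\lceil\log_2 m\rceil+1$ restricted equivalence queries, and none if $m$ is known. We also prove that every polynomial time learner needs $\Omega(m^2)$ superset queries, and that every deterministic one needs $\Omega(\sqrt{mn/\log(mn)})$. Hence the exponent $2$ of $m$ and the deterministic exponent $1/2$ of $n$ are optimal, and the randomized bound is optimal up to a constant factor when $m\ge\log^2 n$.

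## 1. Introduction

A heterogeneous collection of HTML or XML documents is naturally described by a finite union of tree patterns. Angluin's exact learning model [2)] formalizes the search for such a description through questions to an expert. Since the expert must answer each question, the number of queries is a basic measure of cost.

A term tree is an ordered tree pattern in which a variable occupies an edge and can be replaced by a tree. Variables with the same label must be replaced by the same tree. Let $\mathcal{OTF}_\Lambda$ be the class of finite sets of term trees over an infinite alphabet $\Lambda$, and consider a target with $m$ members of size at most $n$. Matsumoto et al. [10)] showed that $O(m^2n^3)$ superset queries suffice when $m$ is known (their Theorem 8). When $m$ is unknown, they use $O(m^3n^3)$ superset queries and $O(m)$ restricted equivalence queries (their Theorem 9). We know of no later improvement of these bounds.

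Their algorithm refines a hypothesis by one vertex or one variable label at a time. In this paper, we determine many parts of a term tree at once. First, we give a procedure that decides $k$ compatible properties with $O(\sqrt{k\log k})$ queries, or with $O(\log k)$ queries using randomization. Second, we show that the tree structure can be recovered in $O(\log n)$ batches of such properties, and the repetitions of labels in $O(\log n)$ more. Finally, we prove lower bounds. **Table 1** compares the results.

**Table 1** Numbers of queries for learning $\mathcal{OTF}_\Lambda$ in polynomial time. Randomized superset bounds are expectations.

| | Superset, $m$ known | Superset, $m$ unknown | Restricted equivalence, $m$ unknown |
|---|---|---|---|
| Deterministic [10)] | $O(m^2n^3)$ | $O(m^3n^3)$ | $O(m)$ |
| Deterministic [This work] | $O(m^2+m\sqrt n\log^2n)$ | same | $\lceil\log_2m\rceil+1$ |
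| Randomized [This work] | $O(m^2+m\log^2n)$ | same | $\lceil\log_2m\rceil+1$ |
| Deterministic lower bound [This work] | $\Omega(m^2+\sqrt{mn/\log(mn)})$ | same | any polynomial number |
| Randomized lower bound [This work] | $\Omega(m^2)$ | same | any polynomial number |

Several related classes have been studied in the same model. Arimura et al. [4)] learned unions of first-order terms from equivalence and membership queries, and Amoth et al. [1)] learned unordered forests from superset and equivalence queries. Unions of term trees [9)] and of graph patterns [12)] without repeated variables are learnable from equivalence and restricted subset queries. Recently, Mousawi et al. [11)] studied query learning of shuffle ideals. Caulfield and Seshia [5)] learned a product of concepts from superset queries at the sum of the costs of its factors.

Our proofs use several known ideas. The compactness lemma, and the certification of a term tree by counting counterexamples with new labels, are due to Matsumoto et al. [10)]. We decompose trees by the classical Horton–Strahler order (see the survey [7)]). Our deterministic procedure adapts the square-root blocking of Karp et al. [6)] for parallel search. The randomized one uses random subsets as in hidden set size estimation [13)]. For the related problem of finding minimal sets with few calls to a SAT oracle, see Marques-Silva and Janota [8)]. Our deterministic lower bound is in the spirit of Angluin's approximate fingerprints [3)].

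Sections 2 and 3 define term trees and the learning model. Section 4 presents the algorithms, Section 5 proves the lower bounds, and Section 6 states the remaining problems.

## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$. Inside $O(\cdot)$ and $\Omega(\cdot)$, $\log x$ means $\max(1,\log_2x)$. Let $\Lambda$ and $X$ be disjoint infinite sets of *constants* and *variable labels*.

**Definition 1.** A *term tree* is a rooted ordered tree whose edges carry labels from $\Lambda\cup X$. An edge with a label in $X$ is a *variable*. The *size* $|r|$ of a term tree $r$ is its number of vertices. A term tree without variables is *ground*.

A *substitution* assigns to each variable label $x$ a term tree $g_x$ with at least two vertices and a designated leaf. It replaces every variable labeled $x$ by a copy of $g_x$. The root of the copy is identified with the upper end of the variable, and the designated leaf with the lower end. In the sibling order, the children of the root of the copy take the place of that lower end.

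We write $r\preceq h$ if $r$ results from $h$ by a substitution. This relation is transitive. Term trees that differ only by a renaming of variable labels are identified. We put $L(h)=\{u\text{ ground}\mid u\preceq h\}$ and $L(H)=\bigcup_{h\in H}L(h)$. Let $\bullet$ be the one-vertex tree, and let $\top$ be the term tree consisting of one variable. Then $L(\top)$ consists of all ground trees except $\bullet$.

Let $H\in\mathcal{OTF}_\Lambda$. An *$H$-generic instance* of $r$ is obtained by replacing the distinct variable labels of $r$ by distinct constants that occur neither in $r$ nor in $H$.

**Lemma 1** (Matsumoto et al. [10)], Lemma 1 and its proof). Let $w$ be an $H$-generic instance of $r$. The following are equivalent: (i) $w\in L(H)$; (ii) $r\preceq h$ for some $h\in H$; (iii) $L(r)\subseteq L(H)$.

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i). If $w\preceq h\in H$, the new constants of $w$ occur only in the substituted trees. Changing them back to variable labels gives $r\preceq h$. □

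When these conditions hold, we say that $H$ *covers* $r$.

A *shape* is an unlabeled rooted ordered tree. For a shape $S\ne\bullet$, let $\widehat S$ be the term tree obtained by giving the edges of $S$ distinct variable labels. For shapes $S$ and $Z$, let $S[Z]$ be obtained by identifying each leaf of $S$ with the root of its own copy of $Z$. Every vertex counts as a descendant of itself.

**Definition 2.** An *embedding* of a shape $S$ in a tree $u$ is a map $\varphi$ on vertices that sends the root to the root and satisfies the following condition. If $v$ has children $v_1<\dots<v_d$, then $\varphi(v)$ has children $c_1<\dots<c_d$ such that $\varphi(v_i)$ is a descendant of $c_i$. We say that $S$ *occurs at* a vertex $v$ of $u$ if it embeds in the subtree rooted at some descendant of $v$.

Embeddings compose, and they are strictly increasing with respect to preorder.

**Lemma 2.** Let $S\neq\bullet$ be a shape and $u$ a ground tree. Then $u\in L(\widehat S)$ if and only if $S$ embeds in $u$.

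*Proof.* The vertices of $\widehat S$ persist under a substitution, and this gives an embedding.

Conversely, let $\varphi$ be an embedding. By moving images downward, we may assume that leaves go to leaves. In the notation of Definition 2, substitute for the edge $(v,v_i)$ the following tree, with root $\varphi(v)$ and designated leaf $\varphi(v_i)$. It contains the branch through $c_i$, without the proper descendants of $\varphi(v_i)$. It also contains the branches between $c_i$ and $c_{i+1}$ if $i<d$, those after $c_d$ if $i=d$, and those before $c_1$ if $i=1$. This substitution yields $u$. □

The *rank*, or Horton–Strahler order, of a leaf is $0$. For an internal vertex, let $s$ be the largest rank of a child. The vertex has rank $s+1$ if at least two children have rank $s$, and rank $s$ otherwise. Let $C_s$ be the complete binary shape with $2^s$ leaves.

**Lemma 3.** An embedding maps each vertex to a vertex of at least the same rank. A vertex has rank at least $s$ if and only if $C_s$ occurs at it.

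*Proof.* Ranks never increase downward. So, by induction from the leaves, each $c_i$ in Definition 2 has at least the rank of $v_i$. This proves the first statement and the "if" part of the second. Conversely, let $v$ have rank at least $s\ge1$. A lowest descendant of $v$ of rank at least $s$ has two children of rank $s-1$, and induction on $s$ applies. □

## 3. Learning Model

The *target* is a set $R_*\in\mathcal{OTF}_\Lambda$. Let $m=|R_*|$, and let $n$ be the largest size of a member. The learner is not given $n$. We assume $m\ge1$ and $n\ge2$; our algorithms recognize the two other targets with a constant number of queries. For $H\in\mathcal{OTF}_\Lambda$, the learner may ask the following queries.

(1) *Superset query* $Sup(H)$: The answer is "yes" if $L(R_*)\subseteq L(H)$. Otherwise it is "no", with a *counterexample* in $L(R_*)-L(H)$.

(2) *Restricted equivalence query*: The answer tells only whether $L(H)=L(R_*)$.

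The learner *exactly identifies* $R_*$ if it outputs $H$ with $L(H)=L(R_*)$. The target is fixed before the run. Counterexamples may be chosen adversarially, with knowledge of the whole history, including past coin tosses. A label has unit size.

*Polynomial time* means a worst-case bound polynomial in $m$ and $n$, for all coin tosses and all counterexamples. The bound may not depend on the sizes of the counterexamples, but the learner may leave a counterexample unread.

## 4. Learning Finite Unions of Term Tree Languages with Few Queries

### 4.1 An Overview of the Algorithms

Algorithm *LEARN_BOUNDED* in **Fig. 1** receives a number $M$, intended as an upper bound on $m$. It works in *phases*, each of which produces one candidate for a new member of the hypothesis $H$. A set $\Delta$ of constants is kept from phase to phase.

```
Algorithm LEARN_BOUNDED
Input: a positive integer M;
begin
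  H := ∅;  Δ := ∅;
  if Sup({⊤}) = "no" then H := {•};
  repeat 2M times begin
    if Sup(H) = "yes" then leave the loop;
    B := H;  N := 2;                            /* a phase starts */
    while TEST(G_N) = "yes" do N := 2N;         /* Section 4.2 */
    FIND_SHAPE;                                 /* Section 4.4 */
    FIND_EQUALITIES;                            /* Section 4.5 */
    if CERTIFY accepts h then H := H ∪ {h};     /* Section 4.5 */
  end;
  output H;
end.
```
**Fig. 1** Algorithm *LEARN_BOUNDED*. Counterexamples to $Sup(\{\top\})$ and $Sup(H)$ are not read.

A phase maintains a growing set $B\supseteq H$ of term trees. We put
$$U=L(R_*)-L(B).$$
At the start of a phase, $U$ is nonempty and $\bullet\notin U$. The latest counterexample read in the phase is called the *witness* and is denoted by $t$. The set $B$ changes only through two operations.

- $TEST(Q)$ asks $Sup(B\cup Q)$ and returns the answer. If the answer is "no", it adds $Q$ to $B$ and makes the counterexample the new witness.
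- *Excluding* a term tree $p$ adds $p$ to $B$ without a query. We do this only when $t\notin L(p)$.

Thus $U$ only shrinks, is never empty, and contains the witness. After $TEST(Q)$ we have $U\subseteq L(Q)$ if the answer was "yes", and $U\cap L(Q)=\emptyset$ if it was "no".

Call $r\in R_*$ *live* if $L(r)\cap U\ne\emptyset$. By Lemma 1, every $B$-generic instance of a live term tree lies in $U$. In particular,
$$U\text{ always contains a tree of size at most }n.\tag{1}$$

A phase shrinks $U$ until all its members have the same shape and the same equalities between labels. It then forms a candidate and tests it.

### 4.2 Bounding the Size of Counterexamples

We begin by forcing the oracle to give small counterexamples.

**Lemma 4.** For $N\ge2$, one can construct in time polynomial in $N$ a set $G_N$ of term trees, each of size greater than $N$, with the following property. Every ground tree outside $L(G_N)$ has height less than $N$, fewer than $N$ children at each vertex, and fewer than $N^6$ leaves.

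*Proof.* For $a\ge2$, the *basic shapes* with $a$ leaves are the star, the left comb and the right comb. In a left (right) comb, each internal vertex has two children, and the left (right) one is a leaf. A *tower* is either $\bullet$ or $A[Z]$, where $A$ is basic and $Z$ is a tower.

Let $f(y)$ count the sequences of basic shapes whose numbers of leaves have product at most $y$. Then $f(y)=1$ for $1\le y<2$, and $f(y)\le1+3\sum_{2\le a\le y}f(y/a)$. Since $3\sum_{a\ge2}a^{-3}<2/3$, induction gives $f(y)\le y^3$.

Let $G_N$ consist of $\widehat S$ for the following shapes $S$: the path with $N$ edges, each tower with between $N$ and $2N$ leaves, and each such tower with a new root placed above it. There are $O(N^3)$ of these, each of size $O(N)$. The path and the star with $N$ leaves give the bounds on the height and on the number of children.

For the bound on the leaves, we claim that in any tree $u$ with $\lambda$ leaves, some tower with at least $\lambda^{1/6}$ leaves occurs at the root. We maintain a tower $Z$ with $z$ leaves and a set $W$ of pairwise incomparable vertices of $u$, such that $Z$ occurs at every vertex of $W$ and $|W|z^6\ge\lambda$. Initially $Z=\bullet$ and $W$ is the set of leaves.

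Suppose $|W|\ge2$. Let $Y$ be the ordered tree formed by $W$ and the lowest common ancestors of its pairs. Its leaves are the vertices of $W$, and its internal vertices have at least two children. Consider an internal vertex $v$ of $Y$ with $d$ children and height $j$ in $Y$. The star with $d$ leaves occurs at $v$ in $Y$. On a longest downward path from $v$, at least $\lceil j/2\rceil$ vertices have a further child on the same side of the path. So a comb with $\lceil j/2\rceil+1$ leaves also occurs at $v$. Hence we can choose a basic shape $A_v$ that occurs at $v$ in $Y$ and has $a=\max(d,\lceil j/2\rceil+1)$ leaves. Moving the images of its leaves down to $W$ shows that $A_v[Z]$ occurs at $v$ in $u$.

Group the internal vertices by the pair $(A_v,j)$. Vertices in one group have the same height in $Y$, so they are incomparable. For each $a$ there are at most $6a$ groups, and their vertices have at most $a$ children. If every such group had fewer than $|W|/a^6$ members, then counting children would give
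$$|W|\le\sum_{a\ge2}6a\cdot a\cdot\frac{|W|}{a^6}<|W|.$$
So some group has at least $|W|/a^6$ members. Replace $W$ by that group and $Z$ by $A_v[Z]$. The invariant is preserved, and $z$ at least doubles. Since $z\le\lambda$, we eventually reach $|W|=1$, which proves the claim.

Now let $\lambda\ge N^6$. Take the first tower $A[Z]$ in this process with at least $N$ leaves, and let $Z$ have $z<N$ leaves. Shrink $A$ to the basic shape of the same kind with $\lceil N/z\rceil$ leaves. The resulting tower has between $N$ and $2N$ leaves and occurs at the root of $u$. Either it or its version with a new root embeds in $u$. By Lemma 2, $u\in L(G_N)$. □

By (1), $TEST(G_N)$ returns "no" when $N\ge n$. So the while-loop of Fig. 1 ends after $O(\log n)$ queries, with $N<2n$. For the rest of the phase, all trees in $U$ satisfy the bounds of Lemma 4, and every witness has size at most $N^7$.

### 4.3 Algorithms for Deciding Many Properties Together

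**Definition 3.** A *feature system* is a finite set $F$ of properties of trees, with a term tree $p_I$ for each $I\subseteq F$, such that
$$u\in L(p_I)\iff I\subseteq F(u)\qquad\text{for all }u\in U.$$
Here $F(u)$ is the set of properties in $F$ that $u$ has, and $p_\emptyset=\top$. We require $F(u)$ and $p_I$ to be computable in polynomial time. The system is *settled* if $F(u)=F(t)$ for all $u\in U$.

A feature system remains one when $U$ shrinks, and a settled system remains settled. **Figure 2** gives two algorithms for settling a nonempty system. At the start, and after each change of the witness, both exclude $p_{\{f\}}$ for every $f\in F-F(t)$. Consequently
$$F(u)\subseteq F(t)\quad\text{for all }u\in U,\tag{2}$$
and $F(t)$ only shrinks. For a family $\mathcal I$ of subsets of $F$, we abbreviate $TEST(\{p_I\mid I\in\mathcal I\})$ to $TEST(\mathcal I)$.

```
Algorithm SETTLE_DET
begin
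  F0 := ∅;  λ := ⌈log₂(|F|+1)⌉;
  while F(t) ≠ F0 do begin
    d := |F(t) − F0|;  b := ⌈√(d/λ)⌉;
    Let 𝓘 be a partition of F(t) − F0 into b blocks of size ≥ ⌊d/b⌋;
    if TEST(𝓘) = "yes" then begin
      while |𝓘| > 1 do begin
        Split 𝓘 into halves 𝓘′ and 𝓘″;
        if TEST(𝓘′) = "yes" then 𝓘 := 𝓘′ else 𝓘 := 𝓘″;
      end;
      Add the elements of the remaining block to F0;
    end;
  end;
end.

Algorithm SETTLE_RAND
begin
  Let K = 2^k be the least power of two with K ≥ 2|F|;
  Let F′ be F padded with dummy elements to size K;  δ := |F|;
  while δ ≥ 1 do begin
    w := ⌈4kK/δ⌉;
    Let 𝓘 consist of K² independent random sets, each formed by making
      w independent uniform draws from F′ and keeping those in F(t);
    TEST(𝓘);  δ := 0.9δ;
  end;
  if TEST({F(t)}) = "no" then SETTLE_DET;
end.
```
**Fig. 2** Algorithms *SETTLE_DET* and *SETTLE_RAND*.

**Lemma 5.** Both algorithms always settle $F$, in time polynomial in $|F|$ and the sizes of $B$ and the witnesses. *SETTLE_DET* uses $O(\sqrt{|F|\log|F|})$ queries, and *SETTLE_RAND* uses $O(\log|F|)$ queries in expectation. This remains true if further term trees are excluded between the queries.

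*Proof.* We first consider *SETTLE_DET*. Throughout the inner loop, every $u\in U$ has all the features of some block of $\mathcal I$. Indeed, after a "no", no tree left in $U$ has all the features of a block of $\mathcal I'$. So $F_0\subseteq F(u)$ always holds for all $u\in U$. By (2), $F$ is settled on termination.

An iteration of the outer loop is of one of three kinds.

- The first answer is "no". The new witness lacks a feature of each block, so one query reduces $d$ by at least $\sqrt{d/\lambda}$.
- The first answer is "yes" and $b=1$. One query reduces $d$ to $0$.
- The first answer is "yes" and $b\ge2$. Then $b\le2\sqrt{d/\lambda}$, and at most $2\lambda$ queries reduce $d$ by at least $d/(2b)\ge\sqrt{d\lambda}/4$.

In each case $d$ falls by at least $\sqrt{d/\lambda}/8$ per query. Since $\sqrt d-\sqrt{d'}\ge(d-d')/(2\sqrt d)$, the value $\sqrt d$ falls by at least $1/(16\sqrt\lambda)$ per query. So there are at most $16\sqrt{|F|\lambda}$ queries.

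Next, we consider *SETTLE_RAND*. If its last test returns "yes", then $F$ is settled by (2). Otherwise *SETTLE_DET* settles it. To count queries, define
$$\mu=\max_{u\in U}|F(t)-F(u)|.$$
This number never increases, and initially $\mu\le\delta$. We show that an iteration preserves $\mu\le\delta$, except with probability $O(K^{-1.6})$. We may assume $0.9\delta<\mu\le\delta$ at its start. Fix $P=F(t)$ and a tree $u_0\in U$ attaining $\mu$ before the sets are drawn.

One random set misses a given $D\subseteq P$ with probability $(1-|D|/K)^w$. We have $4^{-x}\le1-x\le2^{-x}$ for $0\le x\le1/2$, and $4k\le w\delta/K\le4k+1/2$. So this probability is at most $K^{-3.6}$ if $|D|>0.9\delta$, and at least $K^{-0.8}/2$ if $|D|<0.1\delta$. By union bounds, except with probability
$$K^{-1.6}+2^K\exp(-K^{1.2}/2)=O(K^{-1.6}),$$
both of the following hold:

(i) $P-F(u_0)$ meets every set of $\mathcal I$;

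(ii) every subset of $P$ that meets all sets of $\mathcal I$ has at least $0.1\delta$ elements.

By (i), the answer is "no". For any counterexample $t'$, the set $P-F(t')$ meets all sets of $\mathcal I$, so it has at least $0.1\delta$ elements by (ii). By (2), $\mu$ falls by at least this amount and becomes at most $0.9\delta$.

There are $O(k)$ iterations. If none fails, we end with $\mu<1$, and the last test returns "yes". So the call of *SETTLE_DET* contributes $O(kK^{-1.6}\sqrt{Kk})=O(1)$ expected queries. Both analyses allow $U$ to shrink between queries, which gives the last statement. □

From now on, *SETTLE* means *SETTLE_DET* in the deterministic learner and *SETTLE_RAND* in the randomized one.

We also need integer-valued properties. A *parameter system* is a list of $k\le2n$ functions $\pi_1,\dots,\pi_k:U\to\{0,\dots,N-1\}$ with $\sum_i\pi_i(u)\le|u|$. It comes with a term tree $p(y)$ for each nonzero $y\in\{0,\dots,N-1\}^k$, such that for all $u\in U$,
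$$u\in L(p(y))\iff\pi_i(u)\ge y_i\text{ for all }i.$$
These functions and term trees must be computable in polynomial time.

**Lemma 6.** All functions of a parameter system can be made constant on $U$ with $O(\sqrt{n\log n}\log\log n)$ queries deterministically, or with $O(\log n)$ expected queries.

*Proof.* Any set of thresholds "$\pi_i\ge c$", with $1\le c<N$, is a feature system. For a nonempty subset $I$, use $p(y)$, where $y_i$ is the largest threshold on $\pi_i$ in $I$, or $0$ if there is none. The randomized learner settles all $O(n^2)$ thresholds in one call.

The deterministic learner first locates each parameter in one of the intervals $\{0\},[1,2),[2,4),\dots,[N/2,N)$. It runs the $k$ binary searches together, settling at most one threshold per parameter in each call. This takes $O(\log\log n)$ calls with at most $2n$ features each. It then settles all positive thresholds in the intervals found. The interval $[2^j,2^{j+1})$ of $\pi_i$ has $2^j\le\pi_i(u)$ elements for every $u\in U$. So by (1), this last call has at most $n$ features. □

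### 4.4 An Algorithm for Finding the Shape

An embedding can move vertices downward, so a term tree does not in general test a prescribed position of a tree. We use ranks to prevent this movement. For a tree $u$, let $u^{(s)}$ be the shape formed by the root and all vertices of rank at least $s$. Then $u^{(0)}$ is the shape of $u$.

**Lemma 7.** There is an algorithm *FIND_SHAPE* after which all trees in $U$ have the same shape. It uses $O(\sqrt n\log^2n)$ queries deterministically, or $O(\log^2n)$ expected queries.

*Proof.* By Lemmas 3 and 4, $u^{(s_0)}=\bullet$ for all $u\in U$, where $s_0=6\log_2N$. We treat $s=s_0-1,\dots,0$ in turn. Suppose that $u^{(s+1)}=S$ for all $u\in U$. The shape $S$ can be read from the witness, and $|S|\le n$ by (1). We identify $S$ with its copy in each $u$.

A vertex with $d$ children in $S$ has $d+1$ *gaps*, namely the places before, between and after these children. There are $2|S|-1$ gaps in all. An *extension* of $S$ is obtained by hanging paths of new vertices in the gaps, with at least two paths at each non-root leaf of $S$.

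Each $u^{(s)}$ is an extension of $S$. Indeed, a vertex of rank $s$ has at most one child of rank $s$. A non-root leaf of $S$ has rank at least $s+1$ in $u$ while its children do not, so it has at least two children of rank $s$.

*Claim.* Let $S'\ne\bullet$ be an extension of $S$, and let $u\in U$. Then $S'[C_s]$ embeds in $u$ if and only if, in every gap, the paths of $S'$ can be assigned injectively and in order to paths of $u^{(s)}$ in that gap that are at least as long.

Given such an assignment, map $S$ identically. For a path with $y$ vertices, map its first $y-1$ vertices to the first $y-1$ vertices of the assigned path. Map its last vertex, with its copy of $C_s$, to an occurrence of $C_s$ at the $y$-th vertex of the assigned path. This occurrence exists by Lemma 3.

Conversely, let $\varphi$ be an embedding. In $S'[C_s]$, the vertices of the new paths have rank $s$, and the non-root vertices of $S$ have rank at least $s+1$. By Lemma 3, $\varphi$ maps $S$ into $u^{(s+1)}=S$. Since $\varphi$ is strictly increasing in preorder, it is the identity on $S$. So the paths in a gap of a vertex $v$ are mapped, in order, into the subtrees of distinct children of $v$ in that same gap. Each such child has rank exactly $s$, and the vertices of rank at least $s$ in its subtree form one path of $u^{(s)}$. That path contains the image of the corresponding path of $S'$. This proves the claim.

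We now apply Lemma 6 twice. First, let $\pi_g(u)$ be the number of paths of $u^{(s)}$ in gap $g$. Given $y$, hang $y_g$ one-vertex paths in gap $g$, using $\max(y_g,2)$ paths at the non-root leaves of $S$. Call the result $S'$, and put $p(y)=\widehat{S'[C_s]}$. The claim and Lemmas 2 and 4 show that this is a parameter system. After Lemma 6 is applied, all trees in $U$ have the same number of paths in each gap.

Second, number these paths by their gaps and their order within the gaps. By (1), there are at most $n$ of them. Let $\pi_i(u)$ be the number of vertices on the $i$-th path. Given $y$, let $S'$ have the same number of paths in each gap, the $i$-th having $\max(y_i,1)$ vertices, and put $p(y)=\widehat{S'[C_s]}$. The assignment in the claim must now send the $i$-th path to the $i$-th path, so this is again a parameter system. After Lemma 6 is applied, $u^{(s)}$ is the same for all $u\in U$.

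In total we apply Lemma 6 $O(\log n)$ times, which gives both bounds. □

### 4.5 Algorithms for Finding the Labels

All trees in $U$ now have one shape $T$, with $e<n$ edges. We write a term tree of shape $T$ as the word of its $e$ labels in preorder. A substitution that preserves size replaces each variable by a single edge. So for such words, $u\preceq p$ means that $u$ arises from $p$ by a consistent replacement of variable labels by labels.

We use equations $z_i=z_j$ and $z_i=a$, with $a\in\Lambda$, as properties of a word $z$. Any satisfiable set of equations is a feature system. To form $p_I$, merge the positions equated by $I$, give each class the constant required by $I$ if there is one, and give the other classes distinct variable labels. We write $[z_i=z_j]$ and $[z_i=a]$ for the term trees of single equations.

**Lemma 8.** There is an algorithm *FIND_EQUALITIES* after which $u_i=u_j\iff t_i=t_j$ holds for all $u\in U$ and $i,j\in[e]$. It calls *SETTLE* $O(\log n)$ times, with fewer than $n$ features each time.

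*Proof.* At the start, and after each change of the witness, exclude $[z_i=z_j]$ whenever $t_i\ne t_j$. Then $u_i=u_j$ implies $t_i=t_j$ for all $u\in U$.

We maintain a set $A\subseteq[e]$ such that every position $i$ has a representative $a\in A$ with $u_i=u_a$ for all $u\in U$. Initially $A=[e]$. In a round, partition $A$ into groups according to the labels of $t$, and list each group in increasing order. Settle, in one call, the equations between consecutive members of all groups. Then delete from $A$ the larger position of each of these equations that holds. This preserves the property of $A$.

Consecutive surviving members of a group have different labels in the current witness. Moreover, each group of the next round lies inside a group of this round, because the current witness belonged to $U$ at the start of the round. So a group of size $g$ produces only groups of size at most $\lceil g/2\rceil$.

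After $\lceil\log_2e\rceil$ rounds all groups are singletons. Then $t_i=t_j$ implies that $i$ and $j$ have the same representative, and hence that $u_i=u_j$ for all $u\in U$. □

Algorithm *CERTIFY* in **Fig. 3** distinguishes constants from variables. Call $r\in R_*$ *exposed* if all its constants belong to $\Delta$. Since $\Delta$ only grows, an exposed term tree stays exposed.

```
Algorithm CERTIFY
begin
  v := t;
  Exclude [z_i = a] for all i ∈ [e] and all a ∈ Δ − {v_i};
  SETTLE the equations z_i = v_i for i ∈ [e];
  I := {i | t_i = v_i};
  Let h be the word with h_i = v_i for i ∈ I and with variable labels
    elsewhere, such that h_i = h_j exactly when v_i = v_j;
  repeat M times begin
    Add the labels of t to Δ;
    if TEST({[z_i = a] | i ∉ I, a ∈ Δ}) = "yes" then reject h and stop;
  end;
  accept h;
end.
```
**Fig. 3** Algorithm *CERTIFY*.

The word $h$ is well defined, since $t$ and $v$ have the same equalities between positions by Lemma 8.

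**Lemma 9.** Let $M\ge m$. If *CERTIFY* accepts $h$, then $h\in R_*-H$. If it rejects $h$, then some member of $R_*$ becomes exposed during the call.

*Proof.* Before the first iteration of the loop, and after each "no" in it, every $u\in U$ satisfies
$$u_i=u_j\iff v_i=v_j,\qquad u_i=v_i\ \ (i\in I),\qquad u_i\notin\Delta\ \ (i\notin I).\tag{3}$$
The first two conditions follow from Lemmas 8 and 5. The third holds initially because the exclusions rule out $u_i\in\Delta-\{v_i\}$ and *SETTLE* rules out $u_i=v_i$. Each "no" restores it after $\Delta$ has grown.

By (3), $\emptyset\ne U\subseteq L(h)$. Since $U\cap L(H)=\emptyset$, we have $h\notin H$.

Suppose $h\in R_*$. Then $h$ is live throughout the call. At each test, take a $B$-generic instance of $h$ whose new constants lie outside $\Delta$. It belongs to $U$ and satisfies none of the tested equations. So every answer is "no", and $h$ is accepted.

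Suppose $h\notin R_*$. Let $r$ be live at a moment when (3) holds. Apply (3) to a $B$-generic instance of $r$ whose new constants do not occur in $v$. We find that $r$ has shape $T$ and itself satisfies (3). If $r$ had only variable labels outside $I$, it would equal $h$. So $r$ has a constant outside $\Delta$. Thus no live term tree is exposed at these moments.

At the start of each iteration, the witness is an instance of some live $r$ and contains all constants of $r$. Hence each iteration exposes a new member of $R_*$. If all $M$ answers were "no", then $M$ members would be exposed while a live, unexposed member remained. This contradicts $m\le M$. So $h$ is rejected, after at least one new exposure. □

### 4.6 Main Theorem

**Theorem 10.** Given $M\ge m$, Algorithm *LEARN_BOUNDED* exactly identifies $R_*$ from superset queries alone, in time polynomial in $M$ and $n$. The deterministic version uses $O(mM+m\sqrt n\log^2n)$ queries. The randomized version is always correct and uses $O(mM+m\log^2n)$ queries in expectation.

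*Proof.* By Lemma 9, $H\subseteq R_*$ holds throughout, at most $m$ phases accept, and at most $m$ phases reject. If the loop ends because $Sup(H)$ returns "yes", then $L(H)=L(R_*)$. Otherwise $2M\ge2m$ phases have been run, so $m$ of them accepted and $H=R_*$.

Let $q(n)=\sqrt n\log^2n$ for the deterministic version and $q(n)=\log^2n$ for the randomized one. By Section 4.2 and Lemmas 5, 7 and 8, a phase uses $O(M+q(n))$ queries. In the randomized version this bounds the expectation conditional on any earlier history. There are at most $2m$ phases, which gives the query bounds.

Every witness has size at most $(2n)^7$, every feature system has $O(n^2)$ features, and $|\Delta|\le2M^2n$. So each step constructs polynomially many term trees of polynomial size. The algorithm never matches a tree against a member of $H$. On witnesses it only computes ranks, counts vertices and compares labels. By Lemma 5, the total time is polynomial for all coin tosses. □

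The bounds on the cost of a phase do not use the assumption $M\ge m$. This allows us to guess $M$.

**Theorem 11.** Without knowledge of $m$ or $n$, every $R_*\in\mathcal{OTF}_\Lambda$ is exactly identifiable in polynomial time with at most $\lceil\log_2m\rceil+1$ restricted equivalence queries and

(a) $O(m^2+m\sqrt n\log^2n)$ superset queries, by a deterministic algorithm;

(b) $O(m^2+m\log^2n)$ expected superset queries, by a randomized algorithm that never errs.

*Proof.* Run *LEARN_BOUNDED* with $M=1,2,4,\dots$. Ask a restricted equivalence query on each output, and stop at the first "yes". By Theorem 10, this happens at the latest when $M=2^{\lceil\log_2m\rceil}<2m$. A run has at most $2M$ phases and so uses $O(M^2+Mq(n))$ superset queries. Summing over $M$ gives the bounds. □

## 5. Hardness Results on the Number of Queries

In this section, the learner may be given $m$ and an upper bound $n$ on the sizes, and it may use both kinds of queries. A randomized learner need only succeed with probability $2/3$. A word now denotes the path whose edges carry its labels, starting from the root.

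**Theorem 12.** Every polynomial time learner for $\mathcal{OTF}_\Lambda$, deterministic or randomized, needs $\Omega(m^2)$ expected superset queries in the worst case, even for term trees of size $3$.

*Proof.* Let $m\ge2$, $k=\lfloor m/2\rfloor$, $s=m-k+1$ and $q=\lfloor ks/8\rfloor$. Then $ks\ge m^2/4$. Let $\tau$ bound the learner's running time. Fix distinct constants $a_1,\dots,a_k$ and a large finite set $\Gamma$ of other constants. Choose distinct $b_{i,j}\in\Gamma$ uniformly at random, for $i\in[k]$ and $j\in[ks]$. Independently, choose $J\in[k]$ uniformly. The target is
$$R_J=\{a_ix\mid i\ne J\}\cup\{a_Jb_{J,j}\mid j\in[s]\},$$
which has $m$ members.

Consider the following *reference run*, which does not depend on $J$. Every restricted equivalence query is answered "no". A query $Sup(H)$ is answered "yes" if $H$ covers all $a_ix$. Otherwise we take the least $i$ for which $a_ix$ is not covered, and return $a_ib_{i,j}$ with the first $j$ not yet used for $i$. The run is cut off after $\tau$ steps, or just before superset query number $q+1$.

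There are two bad events. The first is that the learner writes some $b_{i,j}$ before it has been shown. Given the history, each unshown label is uniform on the unshown part of $\Gamma$. So this event has probability at most $\tau k^2s/(|\Gamma|-q)$, which is at most $1/8$ for large $\Gamma$. The second is that at least $s$ labels $b_{J,j}$ are shown. At most $q/s\le k/8$ indices have that many labels shown, so this event also has probability at most $1/8$.

Suppose that neither event occurs. All superset answers "yes" are correct for $R_J$. Each returned tree lies in $L(R_J)$, and it lies outside $L(H)$ by Lemma 1. No set $H$ written by the learner contains $b_{J,s}$. If such a set has $a_Jb_{J,s}\in L(H)$, then it covers $a_Jx$, which $R_J$ does not. So in every case $L(H)\ne L(R_J)$. Hence the equivalence answers are correct, and any output made during the reference run is wrong.

Let the actual oracle give the reference answers as long as they are correct. With probability at least $3/4-1/3=5/12$, no bad event occurs and the learner succeeds. It then asks more than $q$ superset queries. By averaging, some fixed target and oracle force at least $5m^2/384$ expected superset queries. □

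**Theorem 13.** Every deterministic polynomial time learner for $\mathcal{OTF}_\Lambda$ needs $\Omega(\sqrt{mn/\log(mn)})$ superset queries in the worst case, for $n\ge3$ and $mn$ sufficiently large.

*Proof.* Let $\ell=n-2$, and let $\tau\ge3$ be a polynomial bound on the running time. Fix distinct constants $c_1,\dots,c_m,a_1,\dots,a_\ell$. For $S\subseteq[\ell]$, let $r_{i,S}=c_iy_1\cdots y_\ell$, where $y_j=a_j$ for $j\in S$ and the other $y_j$ are distinct variable labels. The candidate targets are the sets $\{r_{i,S_i}\mid i\in[m]\}$. Such a set covers $r_{i,S}$ exactly when $S_i\subseteq S$, so the candidates have distinct languages.

For a term tree $h$, let $A(h)$ be the set of $j$ such that $a_j$ occurs in $h$. Call $h$ *$i$-relevant* if $r_{i,S}\preceq h$ for some $S$. For an $i$-relevant $h$,
$$r_{i,S'}\preceq h\iff A(h)\subseteq S'.\tag{4}$$
The condition is necessary because substitutions preserve constants. For sufficiency, note that the labels of $r_{i,S}$ are distinct, so $h$ has no repeated variable label. Each position $j\notin A(h)$ therefore lies in a substituted tree that is used only once, and its label can be changed freely.

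The adversary keeps disjoint sets $P_i,O_i\subseteq[\ell]$, initially empty. Its superset answers will be correct for every candidate with $P_i\subseteq S_i\subseteq[\ell]-O_i$ for all $i$. Put
$$w=\sqrt{(\ell\ln\tau)/m},\qquad g=\lceil\sqrt{m\ell\ln\tau}\,\rceil.$$
On a query $Sup(H)$, let $\mathcal A_i$ consist of the sets $A(h)-P_i$, where $h\in H$ is $i$-relevant and $A(h)\cap O_i=\emptyset$. There are two cases.

(i) Every $\mathcal A_i$ contains a set of size at most $w$. The adversary adds one such set to each $P_i$ and answers "yes". This is correct by (4), and it fixes at most $mw\le g$ pairs $(i,j)$.

(ii) For some $i$, all sets in $\mathcal A_i$ have more than $w$ elements. As long as some of these sets are not hit, choose an element that lies in more than a fraction $w/\ell$ of those not yet hit. Since $|\mathcal A_i|\le\tau$ and $\tau\exp(-gw/\ell)\le1$, at most $g$ elements hit them all. The adversary adds these elements to $O_i$ and returns an $H$-generic instance of $r_{i,[\ell]-O_i}$. This tree belongs to the language of every remaining candidate. By (4) and Lemma 1, it is not in $L(H)$.

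The adversary answers each restricted equivalence query with "no", which eliminates at most one candidate. Consider any initial part of the run with at most $\tau$ steps and at most $m\ell/(2g)$ superset queries. At least $2^{m\ell/2}-\tau\ge2$ candidates are consistent with all its answers, so the learner cannot have halted. Since it halts within $\tau$ steps on every candidate, it must ask more than $m\ell/(2g)$ superset queries on some candidate. Finally, $\ln\tau=O(\log(mn))$. □

Even a randomized learner needs a logarithmic dependence on $n$.

**Theorem 14.** For $n$ sufficiently large, every learner for $\mathcal{OTF}_\Lambda$ needs $\Omega(m\log n/\log m)$ expected queries in the worst case, counting both kinds.

*Proof.* Let $\ell=n-2$ and $r_{i,j}=c_ix_1\cdots x_j$ for $j\in[\ell]$. Then $r_{i,j+1}\preceq r_{i,j}$. Choose the target $\{r_{i,j_i}\mid i\in[m]\}$ uniformly among the $\ell^m$ possibilities, which have distinct languages.

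When the answer to $Sup(H)$ is "no", the oracle picks $i$ with $r_{i,j_i}$ not covered. It takes the largest $j\le\ell$ for which $r_{i,j}$ is not covered, and returns a fixed $H$-generic instance of $r_{i,j}$. Since $j\ge j_i$, this is a valid counterexample. It depends only on $H$ and $i$, so each query has at most $m+1$ possible answers.

Let $q$ be the largest integer with $(m+1)^q\le\ell^m/3$. For fixed coin tosses, at most a third of the targets are identified within $q$ queries. Hence the learner asks more than $q$ queries with probability at least $1/3$. □

## 6. Conclusions

In Section 4, we lowered the number of superset queries for learning $\mathcal{OTF}_\Lambda$ from $O(m^3n^3)$ to $O(m^2+m\sqrt n\log^2n)$, and to $O(m^2+m\log^2n)$ with randomization. The number of restricted equivalence queries fell from $O(m)$ to $\lceil\log_2m\rceil+1$. These savings concern the number of queries. Our individual queries are larger than those of Matsumoto et al. [10)], although still of polynomial size.

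By Section 5, the randomized bound is optimal up to a constant factor for $m\ge\log^2n$. For all $m$ and $n$, Theorems 12 and 14 give a lower bound of $\Omega(m^2+m\log n/\log\log n)$ on the total number of queries. The randomized algorithm is therefore always within a factor $O(\log n\log\log n)$ of optimal.

The deterministic bound is optimal up to a constant factor for $m\ge\sqrt n\log^2n$, and up to polylogarithmic factors when $m$ is polylogarithmic in $n$. Between these ranges, we have not determined whether the mixed term should be about $\sqrt{mn}$, about $m\sqrt n$, or in between. This question and the remaining logarithmic gaps are left open.
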